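# WORST-CASE OPTIMAL PRIORS FOR SPARSE RECOVERY WITHOUT SPURIOUS LOCAL MINIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse Bayesian learning can be viewed as MAP estimation with a non-separable prior. Wipf, Palmer, Rao, and Kreutz-Delgado asked which prior is optimal once separability is abandoned. We answer this question in the worst case over dictionaries. The prior may depend on the dictionary and may couple the coefficients arbitrarily, provided it does not increase with their magnitudes. We seek the largest $k$ such that every full-spark $N\times M$ dictionary has a prior with no spurious local minimum for any $k$-sparse signal. For each fixed ratio $M/N$ and all large $N$, the answer is exactly $\lceil N/(M-N)\rceil$. For separable priors it is exactly $\lceil N/(2(M-N))\rceil$. The optimum is attained by an explicit non-Gaussian latent variable model, which is minimized by reweighted $\ell_1$ iterations and is stable under bounded noise. The converse comes from a single dictionary that defeats all such priors. In particular, when $M\ge 2N$, the known single-feature guarantee cannot be extended to two features.

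***Index Terms*—** sparse representations, non-separable priors, latent variable models, local minima, reweighted $\ell_1$ minimization

## 1. INTRODUCTION

We study the linear model

$$y=\Phi x+\nu, \tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$, $M>N\ge2$, $x$ is sparse, and $\nu$ is noise. Throughout, $\Phi$ has *full spark*, meaning that any $N$ of its columns are independent. Its null space has dimension

$$d\triangleq M-N.$$

A possibly improper prior $p(x)\propto\exp[-g(x)/2]$ leads to the cost

$$J(x)=\lambda^{-1}\|y-\Phi x\|_2^2+g(x). \tag{2}$$

The noiseless limit $\lambda=0$ means minimizing $g$ over the feasible set $\{x:\Phi x=y\}$.

Wipf et al. [13] proposed two tests for such costs. Local minima should have at most $N$ nonzeros, and a signal made of one dictionary column should produce no spurious local minimum. Among Type I and Type II latent variable models, they found one family that passes both, with basis pursuit (BP) and sparse Bayesian learning (SBL) as its extremes. They also showed that Type II methods use non-separable priors. They closed by asking for the optimal non-separable prior, and whether it might lie outside the Gaussian framework.

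Later work established advantages of non-separability. Type II costs have no spurious minima when the nonzero magnitudes are sufficiently far apart [14], and a reweighted implementation of SBL never does worse than BP [12]. Optimal *convex* regularizers are studied in [11]. To our knowledge, however, there has been no bound on what a general prior can achieve for signals with arbitrary magnitudes.

We prove such a bound and construct a prior that meets it. The table shows when every dictionary has a prior without spurious minima for $k$-sparse signals.

| Class of priors | Possible if | Impossible if |
|---|---|---|
| General | $M>k(d+2\sqrt d)$ | $M\le kd$ |
| Separable | $M\ge(2k-1)d+2$ | $M\le(2k-1)d$ |

Our prior uses the log-determinant potential behind radial isotropic position [1, 5]. That scaling was combined with $\ell_1$ regression in [3]. The closest threshold in the literature comes from robust subspace recovery. Translated to (1), the algorithms of Hardt and Moitra [7] and Zhang's analysis of Tyler's estimator [15] give recovery for $k<M/(d+1)$ under genericity assumptions. We therefore claim no new threshold for polynomial-time algorithms. The hardness result in [7] is conditional and concerns running time. Our converse is unconditional and concerns the cost surface. It applies even for $k=2$, where exhaustive search is easy.

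We write $|x|$ for the vector of magnitudes and compare vectors entrywise. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. A vector is $k$-sparse if $\|x\|_0\le k$. The letter $C$ denotes positive constants that depend only on $\Phi$ and $k$.

## 2. A NON-GAUSSIAN COST FUNCTION

Fix $\kappa>1$ such that $s\triangleq M-\kappa d>0$. For positive latent weights $w$, with $W=\operatorname{diag}(w)$, define

$$\mathcal L(x,w)\triangleq\|Wx\|_1+\frac\kappa2\log\det(\Phi W^{-2}\Phi^T)+(\kappa-1)\sum_i\log w_i,\qquad g_\kappa(x)\triangleq\inf_{w>0}\mathcal L(x,w). \tag{3}$$

If the first term were $\frac12\|Wx\|_2^2$, this would be, up to scaling, a noiseless Type II penalty with variances $\gamma_i=w_i^{-2}$ and hyperprior term $f(\gamma)=-(1-1/\kappa)\log\gamma$. A decreasing $f$ is excluded in [13, Lemma 3] because it fails the sparsity test. The Laplacian term in (3) will remove this obstacle.

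We need two facts about the optimal weights. Let $P$ be the orthogonal projection onto $W\ker\Phi$.

**Lemma 1.** If $\|x\|_0<s$, then $g_\kappa(x)=-\infty$. If $\|x\|_0>s$, then the infimum in (3) is attained, and every minimizer satisfies

$$w_i|x_i|=1-\kappa P_{ii}\qquad\text{for all } i. \tag{4}$$

In particular, $w_i|x_i|\le1$, $P_{ii}\le1/\kappa$, and $\|Wx\|_1=s$.

*Proof:* Put $w_i=e^{-t_i}$. By the Cauchy–Binet formula,

$$\det(\Phi W^{-2}\Phi^T)=\sum_{|S|=N}\det(\Phi_S)^2\exp\Big(2\sum_{i\in S}t_i\Big), \tag{5}$$

and all the coefficients are positive. Hence $\mathcal L$ is convex in $t$.

Consider a ray $t=\tau v$ with $v\ne0$ and $\tau\to\infty$. If $v_i<0$ for some $i\in\operatorname{supp}x$, then $\mathcal L$ grows exponentially. Otherwise $\mathcal L=\tau\psi(v)+O(1)$, where

$$\psi(v)=\kappa\max_{|S|=N}\sum_{i\in S}v_i-(\kappa-1)\sum_iv_i.$$

For a set $F$ of size $n\ge1$,

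$$\psi(1_F)=\min\{n,\ \kappa N-(\kappa-1)n\}>0,\qquad \psi(-1_F)=\min\{(\kappa-1)n,\ \kappa d-n\}.$$

If $\|x\|_0<s$, take $F$ to be the zero set of $x$. Then $n>\kappa d$, so $\psi(-1_F)<0$ and $g_\kappa(x)=-\infty$.

Now let $\|x\|_0>s$ and $v\ge0$ on $\operatorname{supp}x$. Write $v$ as a positive combination of nonzero vectors $1_{\{v>a\}}$ and $-1_{\{v<-a\}}$ with $a\ge0$. The positions of the $N$ largest entries of $v$ give a maximizing $S$ for all these vectors, so $\psi$ is additive over the combination. Each set $\{v<-a\}$ avoids $\operatorname{supp}x$ and so has fewer than $\kappa d$ elements. Thus $\psi(v)>0$.

A finite convex function that tends to infinity on every ray attains its minimum. Differentiating with respect to $\log w_i$ gives $w_i|x_i|-\kappa(1-P_{ii})+\kappa-1=0$, which is (4). Finally, $\operatorname{tr}P=d$. ■

When $M>k(d+2\sqrt d)$, we choose

$$\kappa=k\,(1+d^{-1/2}),\qquad \theta=(k\sqrt d/s)^{1/2}. \tag{6}$$

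Then $s>k\sqrt d\ge k$, so $\theta<1$. Also $\kappa d\ge d+k$, so $s\le N-k$.

**Lemma 2.** Assume $M>k(d+2\sqrt d)$ and (6). Let $x=x^*+h+e$, where $x^*$ is $k$-sparse, $\Phi h=0$, and $\|x\|_0>s$. If $w$ minimizes $\mathcal L(x,\cdot)$, then

$$\|Wx\|_1-\|W(x-h)\|_1\ \ge\ (1-\theta)(s-k)-(1+\sqrt s)\,\|We\|_1. \tag{7}$$

*Proof:* Choose $T\supseteq\operatorname{supp}x^*$ with $|T|=k$. Put $\pi=\sum_{i\in T}P_{ii}\in[0,k/\kappa]$ and $\xi=\|We\|_1$. By (4),

$$\sigma\triangleq\|Wx_{T^c}\|_1=s-k+\kappa\pi\in[s-k,\,s].$$

Since $w_i|x_i|\le1$ and $h=x-e$ off $T$, we have $\|Wh_{T^c}\|_2\le\sqrt\sigma+\xi$.

The vector $Wh$ lies in the range of $P$, and the principal submatrix of $P$ on $T$ has norm at most its trace $\pi$. Hence $\|Wh_T\|_2^2\le\pi\|Wh\|_2^2$, which gives

$$\|Wh_T\|_1^2\le\frac{k\pi}{1-\pi}\,\|Wh_{T^c}\|_2^2.$$

As a function of $\pi$, the expression $k\pi/(1-\pi)-\theta^2(s-k+\kappa\pi)$ is convex. It is negative at $0$ and zero at $k/\kappa$. Therefore $k\pi/(1-\pi)\le\theta^2\sigma$, and

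$$\|Wh_T\|_1\le\theta\sqrt\sigma\,(\sqrt\sigma+\xi).$$

The left side of (7) is at least $\sigma-\|Wh_T\|_1-\xi$, and the claim follows. ■

## 3. PERFORMANCE CONDITIONS

Optimality requires a class of competitors. With no restriction, one could hide a decoder $D$ in the penalty by taking $g(x)=\|x-D(\Phi x)\|$. We require only that larger magnitudes are never preferred.

A penalty $g:\mathbb R^M\to[-\infty,\infty)$ is *admissible* if it is lower semicontinuous and

$$|x|\le|x'|\quad\Longrightarrow\quad g(x)\le g(x').$$

It may depend on $\Phi$, $k$, and $\lambda$ in any way, but not on $y$. It need not be concave, smooth, or computable. The class includes the Type I and Type II penalties of [13], as well as scale mixtures of centered diagonal Gaussians with arbitrary joint hyperpriors. An admissible penalty is *separable* if $g(x)=\sum_ig_i(|x_i|)$ for nondecreasing functions $g_i$, which may differ from one another.

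We impose the following conditions at $\lambda=0$. Local minimizers need not be strict.

**Condition 1.** *For every $y$, no local minimizer has more than $N$ nonzero entries.*

**Condition 2($k$).** *For every $k$-sparse $x^*$, the only local minimizer for $y=\Phi x^*$ is $x^*$.*

For $k=1$ these are the tests of [13], except that Condition 1 here also excludes ties with denser solutions.

Let $K(N,M)$ be the largest $k$ such that every full-spark $N\times M$ dictionary has an admissible penalty satisfying both conditions. Define $K_{\rm sep}(N,M)$ in the same way using separable penalties. Rescaling columns is a diagonal change of variables that preserves both classes and both conditions, so we do not normalize $\Phi$.

## 4. PERFORMANCE ANALYSIS

We first evaluate $g_\kappa$, then bound all admissible penalties, and then treat the separable ones.

**Theorem 1.** Let $M>k(d+2\sqrt d)$, let $\kappa$ be given by (6), and let $\Phi$ be any full-spark dictionary.

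(a) The penalty $g_\kappa$ is admissible and satisfies Conditions 1 and 2($k$).

(b) Let $y=\Phi x^*$ with $x^*$ $k$-sparse, and start from any feasible $x$. While $\|x\|_0>s$, minimize $\mathcal L(x,\cdot)$, which is convex in $\log w$. Then replace $x$ by a basic feasible solution minimizing $\|Wx\|_1$. This procedure stops at $x^*$ after finitely many steps.

(c) If $x^*$ is $k$-sparse and $\|y-\Phi x^*\|_2\le\eta$, then every local minimizer of $g_\kappa$ on $\{x:\|y-\Phi x\|_2\le\eta\}$ lies within $C\eta$ of $x^*$.

*Proof:* (a) Monotonicity is clear. Rescaling $w$ gives $g_\kappa(\alpha x)=g_\kappa(x)+s\log\alpha$ for $\alpha>0$. If $x_n\to x$ and $0<\alpha<1$, then eventually $|x_n|\ge\alpha|x|$. This proves lower semicontinuity.

Suppose a local minimizer $x$ has more than $N$ nonzeros. Take a null vector $h\ne0$ supported in $\operatorname{supp}x$, and let $w$ be optimal for $x$. For small $t$, the two numbers $\mathcal L(x\pm th,w)$ average to $g_\kappa(x)$. Each is at least the corresponding $g_\kappa(x\pm th)$, which is at least $g_\kappa(x)$. So $w$ is also optimal for $x+th$. Then (4) gives $|x+th|=|x|$, which is false for small $t\ne0$. Condition 1 follows.

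Since $k<s$, we have $g_\kappa(x^*)=-\infty$. Any other feasible point $x=x^*+h$ has at least $N+1-k>s$ nonzeros. Lemma 2 with $e=0$ and convexity of $\|W\cdot\|_1$ give

$$g_\kappa(x-th)\le g_\kappa(x)-t(1-\theta)(s-k),\qquad 0<t\le1.$$

This proves Condition 2($k$).

(b) By Lemma 2, each step lowers $g_\kappa$ by at least $(1-\theta)(s-k)$. There are finitely many basic feasible solutions, and $x^*$ is the only feasible point with at most $s$ nonzeros.

(c) We may assume $\eta>0$. Let $x$ be a local minimizer, so that $\|\Phi(x-x^*)\|_2\le2\eta$. If $\|x\|_0\le s$, then $x-x^*$ is $N$-sparse and full spark gives the claim.

Otherwise write $x-x^*=h+e$ with $\Phi h=0$ and $\|e\|_1\le C\eta$. Order the optimal weights as $w_1\ge\dots\ge w_M$. Local minimality along $-h$ makes the left side of (7) nonpositive, so $w_1\ge1/(C\eta)$.

Draw $S$ with probability proportional to its term in (5). Differentiating (5) shows that $P_{ii}=\Pr(i\notin S)$. For $F=\{1,\dots,n\}$ with $1\le n<\kappa d$, it follows that

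$$\mathbb E|F\setminus S|\le n/\kappa<\min(n,d).$$

Hence some $S$ with $|F\setminus S|<\min(n,d)$ has probability at least $1/C$. This set contains an index in $F$ and omits an index outside $F$. Exchanging the two shows that its probability is at most $C(w_{n+1}/w_n)^2$. Thus $w_{n+1}\ge w_n/C$.

Since $\kappa d\ge d+k$, we obtain $|x_i|\le1/w_i\le C\eta$ for $d+k$ indices. At least $d$ of these lie outside $\operatorname{supp}x^*$, so $x-x^*$ is at most $C\eta$ in magnitude on $d$ coordinates. The other $N$ columns are independent, and the claim follows. ■

For the converse, call a null vector with exactly $N+1$ nonzeros a *circuit*. Let $\mathcal C$ be the finite set of circuits with $\|c\|_\infty=1$. We use a standard decomposition (cf. [10]).

**Lemma 3.** Every $x$ is the sum of a vector $x'$ with $\|x'\|_\infty\le C\|\Phi x\|_2$ and at most $d$ circuits, all lying in one closed orthant. In particular, each null vector $h$ satisfies $|h|\ge d^{-1}\|h\|_\infty|c|$ for some $c\in\mathcal C$.

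*Proof:* Intersect $x+\ker\Phi$ with a closed orthant containing $x$. The vertices of this polyhedron are basic solutions, and its extreme rays are generated by circuits. Apply the Minkowski and Carathéodory theorems. ■

We now construct the difficult dictionaries. Given an integer $b$ with $M\le bd$, partition $\{1,\dots,M\}$ into nonempty blocks $B_1,\dots,B_d$ of size at most $b$. Let $\beta(i)$ be the index of the block containing $i$. Set $a_{i,\beta(i)}=1$, and choose the other numbers $a_{im}$ algebraically independent over $\mathbb Q$. Define the $M\times d$ matrix

$$(A_\varepsilon)_{im}=a_{im}\,\varepsilon^{(m-\beta(i))\bmod d}, \tag{8}$$

with exponents in $\{0,\dots,d-1\}$. In the range of this matrix, every circuit can be traded for a vector that is much larger on one block and no larger elsewhere.

**Lemma 4.** For all small $\varepsilon>0$, the range of $A_\varepsilon$ is the null space of a full-spark dictionary $\Phi_\varepsilon$. For every $c\in\mathcal C$ there are a block $B$ and a null vector $h$ such that

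$$|h_{B^c}|\le|c|,\qquad \min_{i\in B}|h_i|\ge4d+2,\qquad \min_{i\in B}|h_i|\ge\tfrac23\|h_B\|_\infty. \tag{9}$$

*Proof:* Fix a set $Z$ of $d-1$ rows and let $n_m=|Z\cap B_m|$. The form of (8) is preserved when blocks and columns are relabeled by the same cyclic shift. As in the cycle lemma [4], start the labels just after the first minimum of the partial sums of $n_m-1$. These numbers total $-1$, so after relabeling

$$n_1+\dots+n_l\ge l\qquad(1\le l<d).$$

We can therefore list $Z$ as $i_1,\dots,i_{d-1}$ with $\beta(i_l)\le l$.

Multiply row $i$ of $A_\varepsilon$ by $\varepsilon^{\beta(i)}$ and column $m$ by $\varepsilon^{-m}$. The result is

$$\tilde A=U+\varepsilon^dL,$$

where $U$ contains the entries $a_{im}$ with $m\ge\beta(i)$ and $L$ contains the others.

For any $j\notin Z$, the determinant of the rows $Z\cup\{j\}$ of $U$ contains the term $\pm a_{i_1,1}\cdots a_{i_{d-1},d-1}\,a_{j,d}$. Distinct permutations with nonzero terms give distinct monomials, so the determinant is nonzero. Hence the same rows of $\tilde A$ have a bounded inverse as $\varepsilon\to0$.

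Since $Z$ and $j$ were arbitrary, any $d$ rows of $A_\varepsilon$ are independent for small $\varepsilon$. Its range has dimension $d$, and its nonzero vectors have at least $N+1$ nonzeros. This proves the first claim.

Now fix one $j\notin Z$. Choose $v$ so that $\tilde Av$ vanishes on $Z$ and equals $1$ at $j$. As $\varepsilon\to0$, $v$ tends to some $v_0\ne0$. By the nonvanishing determinants above, $Uv_0$ has no zero outside $Z$. Thus the circuit $\hat c_i=\varepsilon^{-\beta(i)}(\tilde Av)_i$ satisfies, for some $\delta>0$ independent of $\varepsilon$,

$$|\hat c_i|\ge\delta\varepsilon^{-\beta(i)}\quad(i\notin Z),\qquad\|\hat c\|_\infty=O(\varepsilon^{-d}).$$

The first column of $\varepsilon^{-d}\tilde A$ is $\varepsilon^{-d}1_{B_1}$ plus the first column of $L$. Using the bounded inverse, we can cancel the latter on $Z$ by adding a bounded vector in the range of $\tilde A$. That range therefore contains $\varepsilon^{-d}1_{B_1}+q$, where $q=O(1)$ and $q_Z=0$.

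For a small constant $\delta'>0$, put

$$\hat h_i=\delta'\varepsilon^{-\beta(i)}\big(\varepsilon^{-d}1_{B_1}+q\big)_i.$$

This is a null vector with $|\hat h_i|\le|\hat c_i|$ off $B_1$. On $B_1$ its entries are $\delta'\varepsilon^{-d-1}(1+o(1))$. Dividing both vectors by $\|\hat c\|_\infty$ gives (9) for small $\varepsilon$. Every circuit is determined up to scale by its zero set $Z$, and there are finitely many such sets. ■

**Theorem 2.** Let $M\le kd$, and take $\Phi=\Phi_\varepsilon$ with $b=k$ and $\varepsilon$ small. For every admissible $g$ there is a $k$-sparse $x^*\ne0$ such that the noiseless problem with $y=\Phi x^*$ has a local minimizer $\hat x$ with

$$\|\hat x-x^*\|_\infty>\tfrac13\|x^*\|_\infty.$$

The same holds for (2) with any $\lambda>0$, provided $g(x)\le o(\|x\|^2)$ as $\|x\|\to\infty$.

*Proof:* For $\lambda=0$, set $J=g$ and restrict all points to the feasible set. For $\lambda>0$, we may assume $g(0)>-\infty$, since otherwise $\hat x=0$ works.

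Fix a scale $\tau>0$, to be taken large if $\lambda>0$. Choose $c\in\mathcal C$ minimizing $g(\tau c)$, and call this minimum $g_0$. Take $B$ and $h$ from Lemma 4, and put

$$x^*=-\tau h_B,\qquad x^0=\tau h_{B^c},\qquad r=\tfrac12\min_{i\in B}|h_i|\ge2d+1.$$

Then $x^*$ is $k$-sparse and $\Phi x^0=y$. By (9), $J(x^0)=g(x^0)\le g_0$. The point $x^0$ is interior to

$$\Omega=\{x:\|x-x^*\|_\infty\ge\tau r\}.$$

We claim that $J\ge g_0$ on the boundary of $\Omega$. At a boundary point $x$, we have $|x|\ge|x-x^*|$. This holds with equality off $B$, and it holds on $B$ because $|x_i^*|\ge2\tau r$ there.

Write $x-x^*=h'+e$ with $\Phi h'=0$ and $\|e\|_\infty\le C\|\Phi x-y\|_2$. Let $c_{\min}\le1$ be the smallest nonzero magnitude of an entry of a vector in $\mathcal C$.

Suppose first that $\|e\|_\infty\le\tau c_{\min}$, as is always the case when $\lambda=0$. Then $\|h'\|_\infty\ge2d\tau$, so Lemma 3 gives $|h'|\ge2\tau|c'|$ for some $c'\in\mathcal C$. Hence $|x|\ge|h'+e|\ge\tau|c'|$, and $J(x)\ge g_0$.

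Otherwise $\lambda>0$ and $J(x)\ge\tau^2/(C\lambda)+g(0)$. This exceeds $g_0\le o(\tau^2)$ for large $\tau$, which proves the claim.

Next, $J$ attains its minimum on $\Omega$. Along a minimizing sequence, $\Phi x$ stays bounded. Move each $x$ in a straight line toward the vector $x'$ of Lemma 3, stopping at $x'$ or at the boundary of $\Omega$. This preserves $\Phi x$ and does not increase $|x|$. We obtain a bounded minimizing sequence, and lower semicontinuity gives a minimizer.

If the minimum is below $g_0$, it is attained in the interior of $\Omega$. If not, it is attained at $x^0$. In both cases there is an interior minimizer $\hat x$. It is a local minimizer of $J$, and $\|\hat x-x^*\|_\infty>\tau r\ge\frac13\|x^*\|_\infty$. ■

It remains to treat separable penalties. We start from a null space inequality of the kind used in [6], and show that the absence of local minima reduces it to one for a weighted $\ell_1$ norm.

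**Lemma 5.** Let $M\le(2k-1)d$, and take $\Phi_\varepsilon$ with $b=2k-1$ and $\varepsilon$ small. No separable admissible penalty satisfies Condition 2($k$) on this dictionary.

*Proof:* Suppose that $g$ does. By Lemma 3, $g$ attains its minimum on each feasible set, so every $k$-sparse vector is a global minimizer on its own feasible set.

If $g_i(0)=-\infty$, then representing column $i$ by the other columns gives a spurious minimizer. We may therefore normalize $g_i(0)=0$. Define

$$\omega_i(t)=\sup_{z\ge0}\,[g_i(z+t)-g_i(z)]\ \ge\ g_i(t).$$

Let $\Phi h=0$ and $|T|\le k$. For any $z_i\ge0$, we can choose $x^*$ supported on $T$ with $|x_i^*|=z_i+|h_i|$ and $|x_i^*+h_i|=z_i$ on $T$. The inequality $g(x^*)\le g(x^*+h)$ then yields

$$\sum_{i\in T}\omega_i(|h_i|)\le\sum_{i\notin T}g_i(|h_i|). \tag{10}$$

Each $\omega_i$ is nondecreasing and subadditive. Hence the limit $w_i=\lim_{t\downarrow0}\omega_i(t)/t$ exists in $[0,\infty]$ and equals $\sup_{t>0}\omega_i(t)/t$.

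Suppose that $w_j=\infty$ for some $j$. For each $N$-set $S$ not containing $j$, apply (10) with $T=\{j\}$ to multiples of the circuit on $S\cup\{j\}$. This gives $\max_{i\in S}g_i(t)/t\to\infty$ as $t\downarrow0$. Taking for $S$ the $N$ indices other than $j$ with the smallest $g_i(t)$, and passing to a subsequence, we find a $d$-set $Z$ and $t_n\downarrow0$ with

$$\min_{i\in Z}g_i(t_n)/t_n\to\infty.$$

Let $x^*$ have a single nonzero entry $\alpha>0$, located in $Z$. Let $x^0$ be the feasible point that vanishes on $Z$. Its other entries are nonzero multiples of $\alpha$. Monotone functions are differentiable almost everywhere, so we can choose $\alpha$ such that each $g_i$ with $i\notin Z$ is differentiable at $|x_i^0|$.

The feasible set is parameterized by $x_Z$. On the boundary of the box $\|x_Z\|_\infty\le t_n$,

$$g(x)-g(x^0)\ge\min_{i\in Z}g_i(t_n)-O(t_n)>0$$

for large $n$. The box contains a local minimizer and excludes $x^*$, a contradiction.

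Thus all $w_i$ are finite. They are not all zero, since $g$ is not constant. Applying (10) to $th$ and letting $t\downarrow0$ gives

$$\sum_{i\in T}w_i|h_i|\le\sum_{i\notin T}w_i|h_i|. \tag{11}$$

Let $B_m$ be a block of largest total weight, and normalize that total to $1$. Let $h$ be column $m$ of $A_\varepsilon$, which is $1$ on $B_m$ and $O(\varepsilon)$ elsewhere. Let $T$ contain the $\min(k,|B_m|)$ heaviest indices in $B_m$. The left side of (11) exceeds the right by at least $1/(2k-1)-O(\varepsilon)$, uniformly in $w$. This is a contradiction. ■

For the matching result, we choose weights that satisfy a linear sufficient condition of the type in [8]. The partition argument in the proof is due to Lovász [9] for graphs; see [2] for nonnegative matrices.

**Lemma 6.** If $M\ge(2k-1)d+2$, then every full-spark dictionary has a weighted $\ell_1$ norm satisfying Conditions 1 and 2($k$).

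*Proof:* Put $b=2k-1$. We seek $w\ge0$ such that

$$b\,w_ic_i<\sum_{j\ne i}w_j|c_j|\qquad\text{for all } c\in\mathcal C \text{ and all } i \text{ with } c_i>0. \tag{12}$$

Suppose there is none. By Ville's theorem of the alternative, there are multipliers $\mu_{ic}\ge0$, not all zero, such that for each $j$

$$\sum_{i\ne j}\sum_c\mu_{ic}|c_j|\le b\sum_c\mu_{jc}c_j.$$

Let $H$ be the matrix whose $i$th column is the null vector $\sum_c\mu_{ic}c$. Then $\sum_{i\ne j}|H_{ji}|\le bH_{jj}$, so all columns are supported in $\{j:H_{jj}>0\}$.

Choose a minimal nonempty subset $I$ of this set such that the columns indexed by $I$ are supported in $I$. These columns are nonzero null vectors. So $|I|=N+d'$ with $1\le d'\le d$, and they span a space of dimension at most $d'$.

On $I$, define $E_{ji}=|H_{ji}|/H_{jj}$ for $i\ne j$, and $E_{jj}=0$. This matrix is irreducible by minimality, and its row sums are at most $b$. By Perron–Frobenius theory, deleting one index leaves a matrix of spectral radius below $b$. Increase its off-diagonal entries slightly to get an irreducible matrix $E'$ with spectral radius $\rho<b$. Let $u,v>0$ be its left and right Perron vectors.

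Give each pair $\{i,j\}$ the weight $u_iE'_{ij}v_j+u_jE'_{ji}v_i$. The total weight at $i$ is $2\rho u_iv_i$. Partition the $|I|-1$ indices into $b$ classes so as to minimize the total weight within classes. Moving one index cannot improve the partition, so the weight from $i$ to its own class is at most $2\rho u_iv_i/b<2u_iv_i$.

On each class, the matrix $(u_jH_{ji}v_i/H_{jj})$ therefore has a symmetric part that is strictly diagonally dominant with positive diagonal. It is nonsingular, so each class has at most $d'$ elements. This gives $N+d'-1\le bd'$, and hence $M\le bd+1$, a contradiction.

So (12) has a solution. Perturb it so that $w>0$ and no sum $\sum_i\pm w_ic_i$ with $c\in\mathcal C$ vanishes. Any $x$ with more than $N$ nonzeros then has a descent direction along a circuit in its support, which gives Condition 1.

By Lemma 3, (12) extends to $2k\,w_i|h_i|<\|Wh\|_1$ for every nonzero null vector $h$. Thus $\|Wh_T\|_1<\|Wh_{T^c}\|_1$ whenever $|T|\le k$, and each $k$-sparse vector is the unique minimizer on its feasible set. Convexity gives Condition 2($k$). ■

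These results combine into the main theorem.

**Theorem 3.** For all $M>N\ge2$,

$$\Big\lceil\frac{M}{d+2\sqrt d}\Big\rceil-1\le K(N,M)\le\Big\lceil\frac Nd\Big\rceil,\qquad \Big\lceil\frac{N-1}{2d}\Big\rceil\le K_{\rm sep}(N,M)\le\Big\lceil\frac N{2d}\Big\rceil.$$

If $M\ge2N$, then $K=K_{\rm sep}=1$. For every fixed ratio $M/N>1$ and all sufficiently large $N$,

$$K(N,M)=\Big\lceil\frac{N}{M-N}\Big\rceil,\qquad K_{\rm sep}(N,M)=\Big\lceil\frac{N}{2(M-N)}\Big\rceil. \tag{13}$$

*Proof:* The four bounds restate Theorem 1, Theorem 2, Lemma 6, and Lemma 5, respectively. If $M\ge2N$, they give $1\le K_{\rm sep}\le K\le1$.

At a fixed ratio $M/N$, the number $N/d$ is fixed and $d\to\infty$. The quantities $M/(d+2\sqrt d)-1$ and $(N-1)/(2d)$ increase to $N/d$ and $N/(2d)$. The ceiling function is left-continuous, so the lower and upper bounds eventually agree. ■

For example, when $N=400$ and $M=500$, the best separable priors guarantee two features and the best general priors guarantee four.

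## 5. DISCUSSION

Theorem 3 answers the question of [13] under the worst-case criterion. Up to rounding, non-separability doubles the sparsity that can be guaranteed on all dictionaries, and (3) attains the optimum. When $M\ge2N$, the single-feature test of [13] is already the strongest test of its kind that can be passed on every dictionary.

The gain comes from leaving the family selected in [13]. At $\lambda=0$, the SBL penalty equals $-\infty$ at every vector with fewer than $N$ nonzeros. Splitting a circuit into two entries and the remaining $N-1$ gives two such vectors with the same image, after a change of sign. So for $N\ge3$, SBL fails Condition 2($2$) on every full-spark dictionary. In (3), the multiplier $\kappa$ bounds every diagonal entry of $P$ by $1/\kappa$. This prevents a weighted null vector from concentrating on $k<\kappa$ coordinates.

The obstruction in Theorem 2 is not a failure of identifiability, since $x^*$ is the unique sparsest solution whenever $2k\le N$. Nor does it require nearly parallel columns. For $M=kd$, the null space tends to the space of block-constant vectors as $\varepsilon\to0$. If $\Phi_\varepsilon$ is given orthonormal rows, its mutual coherence tends to $1/(k-1)$.

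Some cases remain open. At finite sizes, the bounds leave a window $kd<M\le k(d+2\sqrt d)$ for general priors and the single value $M=(2k-1)d+1$ for separable ones. The positive result under noise uses a residual constraint, and its constant depends on the dictionary. Finally, (13) is a worst-case statement, and particular dictionaries, such as Gaussian ones, allow much larger $k$. Determining the best prior for a given dictionary is a natural next problem.
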